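\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{The Rate--Delay Tradeoff of Diffusion-Based Molecular Timing Channels in the Many-Particle Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies how fast bits can be streamed over a diffusion-based molecular timing (DBMT) channel when each bit must be decided within a fixed delay. The particles are indistinguishable, propagate independently, and may arrive out of order. Timing is perfect, the propagation law is known, and the transmitter receives no feedback. Let $c$ be the scale of the L\'evy propagation time, let $M$ particles be available per $c$ seconds on average, and let the stream last between $c\log M$ and $cM^{O(1)}$ seconds. It is shown that, as $M\to\infty$ with decision delay $ac/\log M$, the largest rate with vanishing bit error probability is $(\rho(a)+o(1))(\log M)^3/c$ nats per second. The function $\rho$ is given in closed parametric form. It vanishes for $a\le1$ and then increases to $1/(24\pi)$, which is also the limit without a delay constraint. For $a<1$, that is, below twice the first-arrival time of $M$ particles, the bit error probability tends to $1/2$ at every rate of at least one bit per $c$ seconds. The entire tradeoff is attained by uncoded timing modulation with a linear decision-feedback detector, while the converse covers all codes and detectors. The same function $\rho$ applies under a fixed drift or a fixed first-order degradation rate.
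\end{abstract}

\section{Introduction}

In molecular communication a message is carried by small particles that travel through a fluid \cite{gohari}. In a timing channel the transmitter chooses when to release the particles, and the receiver records when they are absorbed \cite{eckford}. Under free diffusion the travel time has a L\'evy distribution with a scale parameter $c$. This distribution gives a burst of $M$ particles two very different time scales. The first arrival (FA) occurs after about
\begin{equation}
\tau_{\rm FA}=\frac{c}{2\log M}
\end{equation}
seconds, whereas the last arrival takes a time of order $M^2c$.

Murin, Farsad, Chowdhury and Goldsmith \cite{murin} studied detection of a single burst over this diffusion-based molecular timing (DBMT) channel. They showed that averaging the arrival times is worse than using one particle, and they noted the complexity and the long wait of a detector that uses every arrival. They therefore proposed the FA detector, which is simple and decides early, and which conveys on the order of $\log\log M$ bits per burst. Other order statistics were treated in \cite{order}. Both works neglect inter-symbol interference (ISI). In a continuing stream, however, the early particles of one symbol arrive among the late particles of all previous symbols. It is then unclear whether a short decision delay is compatible with a high rate, and whether a simple detector can provide both.

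The existing results on repeated transmission do not settle this. The work \cite{slotted} designed a sequence detector for one particle per symbol. The work \cite{farsad} removed the ISI by destroying the particles after a controlled lifetime. It obtained achievable rates that are polylogarithmic in $M$, and an upper bound linear in $M$ for a receiver that sees all arrivals. Capacity bounds for identical particles that arrive out of order were derived in \cite{rose}, and \cite{chae} showed that a fixed number of discrete time slots carries $\Theta(\log M)$ bits. Equalizers, including decision feedback, were applied to concentration signaling in \cite{kilinc}. We know of no earlier characterization of the rate of a diffusion channel under a deadline on each bit.

In this work we determine the rate--delay tradeoff to first order as $M\to\infty$, with all ISI included. Here $M$ is the particle budget per $c$ seconds. We keep the assumptions of perfect timing and independent propagation from \cite{murin}, allow no feedback, and consider streams that last between $c\log M$ and $cM^{O(1)}$ seconds. If each bit must be decided within $2a\,\tau_{\rm FA}$ seconds, then the largest reliable rate is
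\[
\big(\rho(a)+o(1)\big)\frac{(\log M)^3}{c}\quad\text{nats per second},
\]
for an explicit function $\rho$. In this limit, streaming at a nonvanishing rate requires a delay of twice the FA time. A delay of about four FA times already gives $95\%$ of the rate that is possible with unlimited delay. Moreover, coding brings no first-order gain at any delay. The optimum is attained by the modulation of \cite[Sec.~VI]{murin}, in which each burst is released at one of $2^L$ equally spaced times, with the guard intervals removed. The detector filters the arrival process, subtracts the effect of past decisions, and rounds.

Several ideas in the proof come from elsewhere. The fixed-delay formulation is the one used in \cite{sahai}. For Gaussian channels, the connection between decision feedback and capacity is due to Price \cite{price} and Cioffi \emph{et al.} \cite{cdef}, and finite-length equalizers were analyzed in \cite{aldhahir}. Bounding information through the intensity of a point process goes back to the Poisson channel \cite{kabanov,davis}. The arc that determines $\rho$ is a symmetric contour, or S-curve, of the kind introduced in rational approximation by Stahl \cite{stahl} and by Gonchar and Rakhmanov \cite{gr}. We construct this arc explicitly for the diffusion channel and use it to prove one inequality, Lemma~\ref{lem:key}. That inequality yields both the equalizer of the detector and the predictor on which the converse rests.

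Section~\ref{sec:model} formulates the problem, and Section~\ref{sec:main} states the result. The two filters are built in Section~\ref{sec:filters}. The detector is analyzed in Section~\ref{sec:ach}, and arbitrary schemes are bounded in Section~\ref{sec:conv}. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:conc} concludes.

{\bf\slshape Notation:} Logarithms are natural. We write $H(\cdot)$ for entropy, $h(\cdot)$ for the binary entropy function, $\KL(\cdot\|\cdot)$ for relative entropy, and $*$ for convolution. The open right half-plane is $\HH$, and $\sqrt z$ is the principal root. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The letter $C$ denotes positive constants that depend only on the channel. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on parameters that are held fixed as $M\to\infty$.

\section{Problem Formulation}\label{sec:model}

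\subsection{System Model}

We make the following assumptions.
\begin{enumerate}[label={\bf A\arabic*})]
\item The transmitter and the receiver share a clock. Release times are set exactly, and arrival times are measured exactly.
\item The particles are indistinguishable, and each is removed when it reaches the receiver.
\item A particle released at time $t_i\ge0$ arrives at time $t_i+Z_i$. The $Z_i$ are independent of each other and of the message, and have a common known law.
\item The medium is initially empty, and the transmitter receives no feedback.
\end{enumerate}
The receiver thus observes the counting process $Y(t)=\#\{i:t_i+Z_i\le t\}$. No guard interval is assumed.

\begin{definition}[Streaming scheme]
An $(M,R,D,T)$ scheme conveys $n=\lfloor RT\rfloor\ge1$ independent fair bits $\UU=(U_1,\dots,U_n)$. Bit $U_k$ is revealed to the transmitter at time $k/R$. The releases in $[0,t]$ are a function of the bits revealed up to time $t$, and the expected total number of releases is at most $MT/c$. The decision $\hat U_k$ is a function of the arrivals in $[0,k/R+D]$. The bit error probability is $P_b=\frac1n\sum_k\Pr\{\hat U_k\ne U_k\}$.
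\end{definition}

We let $M\to\infty$, with a delay $D$ and a duration $T$ that depend on $M$ and satisfy
\begin{equation}\label{eq:regime}
\frac{D\log M}{c}\to a\in[0,\infty],\qquad T\ge c\log M,\qquad \frac DT\to0 .
\end{equation}
The conditions on $T$ make the beginning and the end of the stream negligible.

\subsection{The DBMT Channel}

The propagation time has the density
\begin{equation}\label{eq:f}
f(t)=\theta e^{-\nu t}\sqrt{\frac{c}{2\pi t^3}}\exp\Big(-\frac{c}{2t}\Big),\qquad t>0,
\end{equation}
and $f(t)=0$ for $t\le0$. The constants $c,\theta>0$ and $\nu\ge0$ are fixed, and $\int f\le1$. The missing mass is the probability that a particle never arrives. The choice $\theta=1$, $\nu=0$ is the L\'evy channel of \cite{murin}. Other choices give the inverse Gaussian channel, which models drift \cite{sri}, the absorbing sphere in three dimensions \cite{yilmaz}, and particles that degrade at a constant rate. The function $f$ is smooth on the real line, and all its derivatives lie in $L^1\cap L^2$. Its Laplace transform is $\theta\exp(-\sqrt{2c(s+\nu)})$.

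\section{The Rate--Delay Function}\label{sec:main}

For $0<\kappa<1$ let $\Xi(t)=\sqrt{1-(1-\kappa)\sin^2t}$, and put
\[
F={}_2F_1\big(\tfrac14,\tfrac34;1;\kappa\big),\qquad F'=\frac{dF}{d\kappa},\qquad K=\int_0^{\pi/2}\frac{dt}{\Xi(t)},\qquad E=\int_0^{\pi/2}\Xi(t)\,dt,
\]
\begin{equation}\label{eq:lambda}
\lambda=2\kappa(1-\kappa)F'K+\tfrac12F\,(E-\kappa K).
\end{equation}
We define $\rho$ on $(1,\infty)$ by the parametric equations
\begin{equation}\label{eq:rho}
a=2\lambda F,\qquad \rho(a)=\frac{\kappa(1-\kappa)F'}{48\lambda^3}.
\end{equation}
We set $\rho(a)=0$ for $0\le a\le1$, and $\rho(\infty)=1/(24\pi)$.

\begin{proposition}\label{prop:rho}
The map $\kappa\mapsto a$ is an increasing bijection from $(0,1)$ onto $(1,\infty)$. The function $\rho$ is continuous on $[0,\infty]$ and strictly increasing on $[1,\infty]$. As $a\to\infty$,
\[
\rho(a)=\frac1{24\pi}-\frac{1+o(1)}{\pi}\,e^{-\pi a}.
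\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rho}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume A1--A4 and \eqref{eq:f}, and let $M\to\infty$ as in \eqref{eq:regime}.
\begin{enumerate}
\item Let $a>1$ and $0<\rho_0<\rho(a)$. There is $\delta_0>0$ such that, for all large $M$, uncoded timing modulation with a linear decision-feedback detector gives an $(M,R,D,T)$ scheme with
\[
R\log2\ge\rho_0\frac{(\log M)^3}{c},\qquad \Pr\{\hat\UU\ne\UU\}\le\frac Tc\exp(-M^{\delta_0}).
\]
\item Every sequence of $(M,R,D,T)$ schemes satisfies
\[
R\big(\log2-h(P_b)\big)\le\big(\rho(a)+o(1)\big)\frac{(\log M)^3}{c}.
\]
\item If $a<1$ and $R\ge1/c$, then every sequence of $(M,R,D,T)$ schemes has $P_b\to1/2$.
\end{enumerate}
\end{theorem}

Part 1 is proved in Section~\ref{sec:ach}, and Parts 2 and 3 in Section~\ref{sec:conv}. When $T\le cM^{O(1)}$ the error bound in Part 1 tends to zero, so Parts 1 and 2 match.

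\begin{remark}[{\em The two ends of the curve}]
The end points have an informal explanation, which the proofs do not use. Earlier symbols create a background of order $M$, with fluctuations of order $\sqrt M$. A new burst delivers about $Me^{-c/(2t)}$ particles by time $t$, and this exceeds $\sqrt M$ only when $t>2\tau_{\rm FA}$. With unlimited delay, the signal-to-noise ratio at angular frequency $\omega$ is about $Me^{-2\sqrt{c\omega}}$, and
\[
\frac1{2\pi}\int_0^\infty\big(\log M-2\sqrt{c\omega}\big)_+\,d\omega=\frac{(\log M)^3}{24\pi c}.
\]
\end{remark}

In all proofs we choose the unit of time so that $c=1/2$, and we write $\ell=\frac12\log M$. Then $(\log M)^3/c=16\ell^3$ and $ac/\log M=a/(4\ell)$.

\section{Linear Filters with Short Delay}\label{sec:filters}

Throughout this section we fix $a_0\in(1,\infty)$ and put
\[
w=\frac{a_0}4,\qquad D_0=\frac w\ell,\qquad r=16\rho(a_0),\qquad V(z)=1+wz-\sqrt z .
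\]
We use the scaled Laplace transform $\hat x(z)=\int_0^\infty x(t)e^{-\ell^2zt}dt$. Since $\sqrt{s+\nu}-\sqrt s$ is bounded on $\HH$,
\begin{equation}\label{eq:symbol}
\big|e^{\ell(1+wz)}\hat f(z)\big|=e^{\ell\re V(z)+O(1)}\quad\text{uniformly on }\HH .
\end{equation}

\subsection{What the Receiver Sees by Time $D_0$}

The following proposition contains all the geometry that we need.

\begin{proposition}\label{prop:arc}
There are a compact arc $\gamma\subset\HH$, with end points $\alpha$ and $\bar\alpha$, and a finite positive measure $\mu$ on $\gamma$, both invariant under conjugation, such that
\[
G(z)=\int\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|\,d\mu(\zeta)\qquad\text{and}\qquad\varphi=\re V-2G
\]
have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\int\re\zeta\,d\mu(\zeta)=r$. The function $G$ is continuous and positive on $\HH$, and tends to zero at the imaginary axis and at infinity.
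\item $\varphi=0$ on $\gamma$. The set $\Omega_0=\{\varphi<0\}$ has two components, whose boundaries contain $\alpha$ and $\bar\alpha$, respectively. The set $\{\varphi>0\}$ has two components $\Omega_1$ and $\Omega_2$. The set $\Omega_1$ is bounded, and the closure of $\Omega_2$ does not meet the imaginary axis.
\item Let $b_i=|\varphi|$ on $\Omega_i$ and $b_i=-|\varphi|$ elsewhere. Each zero of $\varphi$ in $\HH\setminus\{\alpha,\bar\alpha\}$ has a neighborhood that meets exactly two of the three sets, say $\Omega_i$ and $\Omega_j$. In that neighborhood $b_i=-b_j$ is harmonic.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:arc}.
\end{proof}

For a real input $x\in L^2(0,\infty)$, define the amplified output $y=e^\ell f*x$ and the Hilbert norm
\[
\|x\|_*^2=\|x\|^2+\int_0^{D_0}y(t)^2dt .
\]
The next lemma shows that an input whose output stays small until time $D_0$ has an exponentially small transform.

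\begin{lemma}\label{lem:key}
Uniformly in $x$, and in $z$ on compact subsets of $\HH$,
\[
|\hat x(z)|\le e^{-\ell G(z)+o(\ell)}\|x\|_* .
\]
\end{lemma}
\begin{proof}
It suffices to treat an arbitrary sequence $\ell\to\infty$ with inputs $x=x_\ell$ such that $\|x\|_*\le1$. Let
\[
J_0(z)=e^{\ell(1+wz)}\hat f(z)\hat x(z)=\int_0^\infty y(t)e^{\ell^2z(D_0-t)}dt=J_1(z)+J_2(z),
\]
where $J_1$ and $J_2$ are the integrals over $(0,D_0)$ and $(D_0,\infty)$. We have $\|y\|\le e^\ell$. By the Cauchy--Schwarz inequality, each of $|\hat x|$, $e^{-\ell w\re z}|J_1|$ and $e^{-\ell}|J_2|$ is at most $(2\ell^2\re z)^{-1/2}$.

Let $p_i$ be the upper semicontinuous regularization of $\limsup\ell^{-1}\log|J_i|$. It is subharmonic on $\HH$, or identically $-\infty$ \cite[Sec.~3.4]{ransford}. The bounds above and \eqref{eq:symbol} give
\begin{equation}\label{eq:pbounds}
p_0\le\re V,\qquad p_1\le w\re z,\qquad p_2\le1 .
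\end{equation}
Since $J_0=J_1+J_2$, each $p_i$ is at most the maximum of the other two. Consider
\[
\Phi=\max_{i=0,1,2}\big(p_i+\tfrac12b_i\big)-\tfrac12\re V .
\]
Outside $\Omega_k$ the term with index $k$ can be dropped from the maximum, because there $b_k$ is the smallest of the three $b_i$.

It follows that $\Phi$ is subharmonic on $\HH\setminus\{\alpha,\bar\alpha\}$. Indeed, where $\varphi\ne0$ all three $b_i$ are harmonic. Near a zero of $\varphi$, one term can be dropped, and the two remaining $b_i$ are harmonic by Proposition~\ref{prop:arc}(c).

For $j=1,2$, dropping a term also shows that
\[
\Phi=\max\{p_0-\re V+G,\ p_j-G\}\quad\text{outside }\Omega_{3-j}.
\]
Use $j=1$ on the bounded set $\Omega_1$ and $j=2$ elsewhere. By \eqref{eq:pbounds}, $\Phi$ is bounded above. The choice $j=1$ also gives $\limsup\Phi\le0$ at every point of the imaginary axis. For a subharmonic function that is bounded above, finitely many boundary points may be ignored in the maximum principle \cite[Sec.~3.6]{ransford}. Ignoring $\alpha$, $\bar\alpha$ and $\infty$, we obtain $\Phi\le0$.

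Hence $p_0-\re V\le-G$ away from $\alpha$ and $\bar\alpha$. The submean inequality and the continuity of $G$ extend this to those two points. By \eqref{eq:symbol}, $\limsup\ell^{-1}\log|\hat x|\le-G$ everywhere on $\HH$. These subharmonic functions are locally uniformly bounded above, and $G$ is continuous. Hartogs' lemma \cite[Thm.~1.6.13]{hormander} therefore makes the bound uniform on compact sets.
\end{proof}

We need two more tools. First, for a fixed $\beta>0$, choose $O(\ell)$ points $z_j\in\gamma$, with repetitions allowed, such that $\ell^{-1}\sum_j\delta_{z_j}$ is invariant under conjugation and converges weakly to $\beta\mu$. Put
\begin{equation}\label{eq:B}
B(z)=\prod_j\frac{z-z_j}{z+\bar z_j},\qquad \Sigma=\ell^2\sum_jz_j=(\beta r+o(1))\ell^3 .
\end{equation}
Then $\ell^{-1}\log|B|\to-\beta G$ uniformly on compact subsets of $\HH\setminus\gamma$. The kernel $\log|(z-\zeta)/(z+\bar\zeta)|$ is upper semicontinuous, so the upper limit is at most $-\beta G$ on $\gamma$ as well. By Hartogs' lemma, $|B|\le e^{-\ell\beta G+o(\ell)}$ on every compact subset of $\HH$.

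Second, on a half-line the Gagliardo--Nirenberg inequality \cite{nirenberg} states that $\|x^{(i)}\|_\infty\le C_p\|x\|^{1-s}\|x^{(p)}\|^{s}$ for $0\le i<p$, where $s=(2i+1)/(2p)$. Taking $p$ large gives the following, for fixed $\delta>0$ and large $\ell$:
\begin{equation}\label{eq:GN}
\|x\|\le e^{-2\delta\ell}\ \text{ and }\ \|x^{(p)}\|=O(e^{2\ell})\text{ for each }p\quad\Longrightarrow\quad\max_{i\le2}\|x^{(i)}\|_\infty\le e^{-\delta\ell}.
\end{equation}

\subsection{An Equalizer}

If the receiver gives weight $g(u)$ to an arrival at time $u$, then a particle released at time $t$ contributes on average
\[
\chi(t)=\int g(u)f(u-t)\,du .
\]
The equalizer makes $\chi$ sensitive to a small shift of the current release, and almost insensitive to shifts of later releases.

\begin{lemma}\label{lem:eq}
Let $0<\beta<1$, $T_s=\ell^{-5/2}$ and $\epsilon_0=e^{-T_s\Sigma}$. There is $\delta>0$ such that, for large $\ell$, some real function $g$ supported on $[0,D_0]$ satisfies
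\[
\|g\|\le e^{(1-\delta)\ell},\qquad\|g\|_\infty\le e^{(2-\delta)\ell},\qquad\sup_{t\ge0}|\chi''(t)|\le e^{o(\ell)},
\]
\[
\big|\chi'(kT_s)-\mathbf 1\{k=0\}\big|\le2\epsilon_0,\qquad k=0,1,2,\dots
\]
\end{lemma}
\begin{proof}
Let $\zeta(z)=e^{-\ell^2T_sz}$ and $\zeta_j=\zeta(z_j)$, and define
\[
B_d(\zeta)=\prod_j\frac{\zeta_j-\zeta}{1-\bar\zeta_j\zeta}.
\]
Then $B_d(0)=\epsilon_0$, and $|B_d|=1$ on the unit circle. On compact subsets of $\HH\setminus\gamma$, each factor of $B_d(\zeta(z))$ equals the corresponding factor of $B(z)$ times $1+O(\ell^{-1/2})$. Hence $|B_d(\zeta(z))|=e^{-\ell\beta G(z)+o(\ell)}$ there.

Let $\mathcal C\subset\HH$ be a positively oriented rectangle around $\gamma$, symmetric about the real axis. For $t\ge0$ define the real function
\[
\xi(t)=-\frac{\epsilon_0T_s}{2\pi i}\oint_{\mathcal C}\frac{e^{-\ell^2zt}}{z\,B_d(\zeta(z))}\,dz .
\]
For large $\ell$ the map $\zeta(z)$ is injective on any given bounded set, so any two fixed rectangles give the same $\xi$. The rectangle can be chosen so that $G$ is arbitrarily small on it. Therefore each fixed derivative of $\xi$ is at most $e^{o(\ell)}$, both in $L^2(0,\infty)$ and in $L^\infty(0,\infty)$.

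Change the variable to $\zeta$ and move the contour to the unit circle. For $k=0$ this crosses a pole at the origin. We obtain
\[
\xi'(kT_s)=\mathbf 1\{k=0\}-\frac{\epsilon_0}{2\pi i}\oint_{|\zeta|=1}\frac{\zeta^{k-1}}{B_d(\zeta)}\,d\zeta ,
\]
and the last term has modulus at most $\epsilon_0$.

It remains to approximate $\xi$ by a function $\chi$. Fix $\mathcal C$, and let $4\delta=(1-\beta)\min_{\mathcal C}G$. The product $\langle x,\xi\rangle$ is obtained by replacing $e^{-\ell^2zt}$ with $\hat x(z)$ in the definition of $\xi$. Lemma~\ref{lem:key} thus gives $|\langle x,\xi\rangle|\le e^{-3\delta\ell}\|x\|_*$ for large $\ell$. By the Riesz representation theorem there is an input $x_0$, with output $y_0$ and with $\|x_0\|_*\le e^{-3\delta\ell}$, such that
\[
\langle x,\xi\rangle=\langle x,x_0\rangle+\int_0^{D_0}y\,y_0\quad\text{for all }x .
\]
Take $g=e^\ell y_0$ on $[0,D_0]$. The last integral equals $\langle x,\chi\rangle$, so $\xi-\chi=x_0$ on $(0,\infty)$. We have $\|g\|\le e^\ell\|x_0\|_*$ and $\|g\|_\infty\le e^{2\ell}\|f\|\|x_0\|$, which give the bounds on $g$. Since $\|\chi^{(p)}\|\le\|f^{(p)}\|_1\|g\|$, the implication \eqref{eq:GN} applies to $x_0$. The claims on $\chi$ follow, because $e^{-\delta\ell}\le\epsilon_0=e^{-O(\sqrt\ell)}$.
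\end{proof}

\subsection{A Predictor}

The second filter predicts the present arrival rate from recent arrivals. Its energy will bound the rate of every scheme.

\begin{lemma}\label{lem:pred}
Let $\beta>1$. There is $\delta>0$ such that, for large $\ell$, some bounded real function $g$ supported on $[0,D_0]$ satisfies
\[
\|g\|^2\le(2\beta r+o(1))\ell^3,\qquad\sup_{0\le t\le D_0}|f(t)-(g*f)(t)|\le e^{-(1+\delta)\ell}.
\]
\end{lemma}
\begin{proof}
The rational function $1-B$ vanishes at infinity and has its poles in the left half-plane. Hence $1-B=\hat g_1$ for a real, bounded, exponentially decaying function $g_1$. The expansion at infinity gives $g_1(0+)=2\Sigma$. On the imaginary axis $|1-B|^2=2\re(1-B)$, so Parseval's identity and Fourier inversion give $\|g_1\|^2=g_1(0+)=2\Sigma$.

For an input $x$ with output $y$, and with $J_0$ as in Lemma~\ref{lem:key}, Laplace inversion gives
\begin{equation}\label{eq:inv}
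(y-g_1*y)(D_0)=\frac{\ell^2}{2\pi i}\int_{\re z=1}B(z)J_0(z)\,dz .
\end{equation}
Keep two far rays of this line on which $\re V\le-1$. They lie in $\Omega_0$. On them the integrand is at most $Ce^{\ell\re V}\|x\|$, so their contribution is $O(\ell^2e^{-\ell})\|x\|$.

The open set $\{\varphi-(\beta-1)G<0\}$ contains $\gamma\cup\Omega_0$, which is connected by Proposition~\ref{prop:arc}(b). We can therefore replace the rest of the line by a fixed polygonal path in this open set. On that path, Lemma~\ref{lem:key} gives
\[
|BJ_0|\le e^{\ell(\re V-G-\beta G)+o(\ell)}\|x\|_*=e^{\ell(\varphi-(\beta-1)G)+o(\ell)}\|x\|_* .
\]
Hence \eqref{eq:inv} is at most $e^{-2\delta\ell}\|x\|_*$ in modulus, for some $\delta>0$.

Represent this functional as $\langle x,x_0\rangle+\int_0^{D_0}yy_0$, with $\|x_0\|_*\le e^{-2\delta\ell}$. Put $g(u)=g_1(u)+y_0(D_0-u)$ on $[0,D_0]$. Then $\|g\|\le\sqrt{2\Sigma}+1$, and $(y-g*y)(D_0)=\langle x,x_0\rangle$ for all $x$. The latter identity means that
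\[
x_0(t)=e^\ell(f-g*f)(D_0-t),\qquad t>0 .
\]
Each fixed derivative of this function has norm $O(e^\ell(1+\|g\|))$, so \eqref{eq:GN} completes the proof.
\end{proof}

\section{Transmission over the DBMT Channel: Linear Detection}\label{sec:ach}

We now prove Part 1 of Theorem~\ref{thm:main}. Choose $a_0\in(1,a)$ and $\beta\in(0,1)$ such that $\beta^2\rho(a_0)>\rho_0$. Take $T_s$, $\epsilon_0$, $\delta$, $g$ and $\chi$ from Lemma~\ref{lem:eq}.

\subsection{The Modulation and the Detector}

Set
\[
L=\Big\lfloor\frac{\beta^2r\sqrt\ell}{\log2}\Big\rfloor,\qquad R=\frac L{T_s},\qquad M_s=\lfloor MT_s\rfloor,\qquad\Delta=e^{-\delta\ell/4},\qquad\tilde\Delta=2^{-L}\Delta .
\]
Then $R\log2=(\beta^2r+o(1))\ell^3$, which exceeds $16\rho_0\ell^3$ for large $\ell$.

The $j$th group of $L$ bits is available at time $jT_s$; the last group is padded if necessary. The group selects a point $X_j\in\{0,\tilde\Delta,\dots,(2^L-1)\tilde\Delta\}$, and $M_s$ particles are released together at time $jT_s+X_j$. There are at most $2T/T_s$ symbols, so at most $2MT=MT/c$ particles are used.

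At time $jT_s+D_0$ the receiver forms
\begin{equation}\label{eq:det}
\frac1{M_s}\int g(u-jT_s)\,dY(u)-\sum_{i<j}\chi\big((i-j)T_s+\hat X_i\big)-\sum_{i\ge j}\chi\big((i-j)T_s\big),
\end{equation}
where $i$ runs over the symbol indices. It declares the nearest constellation point to be $\hat X_j$. Each bit is decided within $T_s+D_0$ seconds of being revealed. This is at most $D$ for large $\ell$, because $a_0<a$.

\subsection{Probability of Error}

Fix the transmitted symbols. At the first wrong decision all earlier decisions are correct. By the union bound, it therefore suffices to analyze \eqref{eq:det} with $X_i$ in place of $\hat X_i$. Its mean is then
\[
\sum_{i\ge j}\Big[\chi\big((i-j)T_s+X_i\big)-\chi\big((i-j)T_s\big)\Big].
\]
Since $\chi$ vanishes on $[D_0,\infty)$, at most $\ell^2$ terms are nonzero. By Taylor's formula and Lemma~\ref{lem:eq}, the mean differs from $X_j$ by at most $\ell^2(2\epsilon_0\Delta+e^{o(\ell)}\Delta^2)$. This is $o(\tilde\Delta)$, because $2^L=e^{o(\ell)}$ and
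\[
2^L\epsilon_0\le\exp\big(-(\beta-\beta^2+o(1))\,r\sqrt\ell\big).
\]
An error therefore requires the integral in \eqref{eq:det} to deviate from its mean by at least
\[
A=\tfrac14M_s\tilde\Delta=e^{(2-\delta/4+o(1))\ell}.
\]

The integral is a sum of independent terms, one per particle, each bounded by $\|g\|_\infty$. There is at most one burst per symbol interval, and $f(t)\le C(1+t)^{-3/2}$. Thus the mean arrival rate never exceeds $CM_s/T_s\le CM$, and the variance of the integral is at most $CM\|g\|^2\le Ce^{(4-2\delta)\ell}$. By Bernstein's inequality, the deviation has probability at most
\[
2\exp\Big(-\frac{A^2}{Ce^{(4-2\delta)\ell}+CAe^{(2-\delta)\ell}}\Big)\le\exp(-e^{\delta\ell/2})=\exp(-M^{\delta/4})
\]
for large $\ell$. Summing over the symbols proves Part 1 with $\delta_0=\delta/5$. \hfill$\square$

\begin{remark}[{\em Two kinds of linear detection}]
The negative result \cite[Thm.~1]{murin} concerns weighted averages of the arrival \emph{times}. The filter in \eqref{eq:det} is linear in the \emph{counting process}, so there is no conflict. Like the FA detector, it relies on the earliest particles of each burst.
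\end{remark}

\section{Upper Bounds for Arbitrary Schemes}\label{sec:conv}

By time $t$, a reliable receiver has decoded the bits revealed before $t-D$. It therefore knows the releases made before $t-D$, and it can predict the effect of the later releases with Lemma~\ref{lem:pred}. The error of this prediction limits how fast it can learn new bits. We now make this argument precise, without assuming that the transmitter spreads its particles evenly. Put $T'=\lceil T+D\rceil$. By \eqref{eq:regime}, $T'=(1+o(1))T$ and $T'\ge\ell$.

\subsection{Information and Prediction}

Fix $\UU=\uu$, and hence the release times $t_i$. The mean arrival rate is $m(t)=\sum_if(t-t_i)$. For an observer who can tell the particles apart, $Y$ has the stochastic intensity
\[
\Lambda_t=\sum_i\frac{f(t-t_i)}{\Pr\{Z_i\ge t-t_i\}}\,\mathbf 1\{t_i+Z_i\ge t\}.
\]
For $t>0$ we have $f'/f=\frac1{4t^2}-\frac3{2t}-\nu\ge-\eta$, where $\eta=\nu+\frac94$. Hence $f(t+s)\ge e^{-\eta s}f(t)$ for $s\ge0$, and each fraction in $\Lambda_t$ is at most $\eta$. Given $\uu$, it follows that
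\begin{equation}\label{eq:moments}
\E\Lambda_t=m(t),\qquad\operatorname{Var}\Lambda_t\le\eta\,m(t),\qquad m(t-s)\le e^{\eta s}m(t).
\end{equation}

Let $d(x,y)=x\log(x/y)-x+y$. Then
\begin{equation}\label{eq:d}
d(x,y)\le\frac{(x-y)^2}{y+\min(x,y)}.
\end{equation}
For $x\ge y$ this follows from Taylor's formula, and for $x<y$ from $\log(x/y)\le2(x-y)/(x+y)$.

Let $\mathsf P^\uu$ be the law of $Y$ on $[0,T']$. Let $\mathsf Q$ be the law of a point process with a predictable intensity $q_t$ that is bounded away from $0$ and $\infty$. The intensity of $Y$ given its own past is the conditional expectation $\hat\Lambda_t$ of $\Lambda_t$. The likelihood formula for point processes \cite[Chs.~II and VI]{bremaud} and Jensen's inequality give
\begin{equation}\label{eq:KL}
\KL(\mathsf P^\uu\|\mathsf Q)=\E\int_0^{T'}d(\hat\Lambda_t,q_t)\,dt\le\E\int_0^{T'}d(\Lambda_t,q_t)\,dt .
\end{equation}

\begin{lemma}\label{lem:fano}
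Let $W$ be a function of $\UU$. For each value of $W$ and each $\uu$, let $q_t$ be a predictable function of the arrivals that is bounded away from $0$ and $\infty$. Suppose that, for a fixed value of $W$, $q_t$ depends on $\uu$ only through the bits with $k/R+D<t$. Then
\[
n\big(\log2-h(P_b)\big)\le H(W)+\E\int_0^{T'}d(\Lambda_t,q_t)\,dt .
\]
\end{lemma}
\begin{proof}
Generate an auxiliary triple $(W,\UU,Y)$ as follows. First draw $W$ from its true marginal. Then let arrivals occur with intensity $q_t$. At time $k/R+D$, set $U_k$ equal to the decision $\hat U_k$, flipped independently with probability $P_b$. The hypothesis on $q_t$ makes this construction well defined. The relative entropy of the true law of $(W,\UU,Y)$ with respect to the auxiliary law is
\[
-n\log2+H(W)+n\,h(P_b)+\E\,\KL\big(\mathsf P^\UU\|\mathsf Q^{W,\UU}\big),
\]
where $\mathsf Q^{W,\UU}$ is the law with intensity $q_t$. This quantity is nonnegative, and \eqref{eq:KL} bounds its last term.
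\end{proof}

\subsection{The Load of the Medium}

Let $\omega(t)=t^{-3/2}e^{-\nu t}$. For $t\ge1$ we have $f(t)\ge\omega(t)/C$ and $\omega(t+1)\ge\omega(t)/C_1$, where $C_1=3e^\nu$. Define the \emph{load} of the slot $[j,j+1)$ as
\[
N_j=e+\sum_{t_i<j+1}\omega(j+2-t_i).
\]
Then $N_{j+1}\ge N_j/C_1$, and the particle budget gives $\sum_{j=0}^{T'}\E N_j\le CMT'$. For $t$ in slot $j$,
\begin{equation}\label{eq:load}
\sum_{t_i\le t}\omega(1+t-t_i)\le CN_j,\qquad m(t)\ge(N_{j-2}-e)/C .
\end{equation}
In particular, at most $CN_j$ particles are released in $[t-1,t]$.

Call slot $j$ \emph{light} if $N_j<\ell^2$, \emph{regular} if $\ell^2\le N_j\le\ell\min(M,N_{j-2})$, and \emph{exceptional} otherwise. By \eqref{eq:load}, for large $\ell$ every regular slot satisfies
\begin{equation}\label{eq:reg}
m(t)\ge\frac{N_j}{C\ell}\ge\frac\ell C,\qquad\frac{N_j^2}{m(t)}\le C\ell^2e^{2\ell}.
\end{equation}

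\begin{lemma}\label{lem:slots}
The expected number of exceptional slots among $j=0,\dots,T'$ is $O(T'/\log\ell)$.
\end{lemma}
\begin{proof}
By Markov's inequality, the expected number of slots with $N_j>\ell M$ is $O(T'/\ell)$. The terms $\log(C_1^2N_j/N_{j-2})$ are nonnegative, and their sum telescopes. By Jensen's inequality, its expectation is at most $CT'+2\log(e+2MT)$. This is $O(T')$, because $T'\ge\ell$. Every slot with $N_j>\ell N_{j-2}$ contributes at least $\log\ell$ to the sum.
\end{proof}

The next lemma bounds the length of a description of an arrival rate.

\begin{lemma}\label{lem:desc}
There is a constant $C_2$, and for each integer $p\ge1$ a set of at most $e^{Cp^2}$ polynomials on $[0,1]$, with the following property. Let $\mathcal I$ be an interval in slot $j$, let $p\ge C_2\log N_j$, and let $m_{\mathcal S}(t)=\sum_{i\in\mathcal S}f(t-t_i)$ for a set $\mathcal S$ of particles. Suppose that either
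\begin{enumerate}[label=(\roman*)]
\item $|\mathcal I|\le1/(20p)$, or
\item $|\mathcal I|\le1/4$, and every particle in $\mathcal S$ is released at least $4|\mathcal I|$ before $\mathcal I$ begins.
\end{enumerate}
Then one of the polynomials, rescaled to $\mathcal I$, is within $1$ of $m_{\mathcal S}$ on $\mathcal I$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:desc}.
\end{proof}

\subsection{Proof of Part 2}

Fix $\beta>1$ and $0<\epsilon<1/4$. If $a<\infty$, fix a finite $a_0>\max(a,1)$. If $a=\infty$, fix any finite $a_0\ge2$. Take $g$ and $\delta$ from Lemma~\ref{lem:pred}. We construct the side message $W$ and the intensity $q_t$ of Lemma~\ref{lem:fano}. The message is a prefix-free description, so $H(W)$ is at most its expected length in nats. It begins with one bit per slot, stating whether the slot is regular.

\emph{Slots that are not regular.} The message contains $p=\lceil C_2\log N_j\rceil$ in unary. It then gives an approximation $\tilde m$ of $m$ on each of $20p$ equal subintervals, by Lemma~\ref{lem:desc}(i). This takes at most $C(\log N_j)^3$ nats. A light slot thus takes $O((\log\ell)^3)$ nats. For exceptional slots we use $(\log N_j)^3\le C(\ell^3+N_j/M)$ and Lemma~\ref{lem:slots}. The expected total length is $o(\ell^3T')$.

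In these slots we put $q_t=\max(\tilde m(t),0)+1$. Then $\max(m,1)\le q_t\le m+2$, and \eqref{eq:moments} and \eqref{eq:d} give $\E\,d(\Lambda_t,q_t)\le\eta+4$.

\emph{Old particles in regular slots.} To each $t$ we assign a time $\tau\in[t-D_0,t]$. Let $m^\tau(u)=\sum_{t_i\le\tau}f(u-t_i)$. We arrange that a function $\tilde m$ within $1$ of $m^\tau$ on $[\tau,t]$ is available for computing $q_t$.

If $a<\infty$, take $\tau=t-D_0$ and $\tilde m=m^\tau$. For large $\ell$ we have $D_0>D$, so $m^\tau$ depends only on bits with $k/R+D<t$. Nothing is added to $W$.

If $a=\infty$, divide the slot into $\lceil1/D_0\rceil$ blocks of length at most $D_0$. Let $\tau$ be the start of the block that contains $t$, and let $W$ describe $m^\tau$ on that block. Since $\log N_j\le3\ell$, we may use Lemma~\ref{lem:desc} with $p=\lceil3C_2\ell\rceil$. Case (i) covers $[\tau,\tau+1/(20p)]$. Case (ii) covers the rest of the block with at most $C\log a_0$ intervals, each contained in one of the form $[\tau+s,\tau+5s/4]$. This adds at most $C\ell^3(\log a_0)/a_0$ nats per slot.

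\emph{Prediction in regular slots.} Define
\[
\tilde q_t=\tilde m(t)+\int_{(\tau,t)}g(t-u)\,\big[dY(u)-\tilde m(u)\,du\big].
\]
Let $\bar m=\max(\tilde m(t),1)$, and let $q_t$ be the point of $[(1-\epsilon)\bar m,(1+\epsilon)\bar m]$ nearest to $\tilde q_t$. The following estimates are conditional on $\UU$, and are uniform over the regular slots. We write $m$ for $m(t)$.

The bias of $\tilde q_t$ is
\[
\E\tilde q_t-m=(\tilde m-m^\tau)(t)-\int_\tau^tg(t-u)(\tilde m-m^\tau)(u)\,du-\sum_{\tau<t_i\le t}(f-g*f)(t-t_i).
\]
Its modulus is at most $1+\sqrt{D_0}\,\|g\|+CN_je^{-(1+\delta)\ell}$. By \eqref{eq:reg}, its square is $O(\ell)\,m$. Since the particles are independent, \eqref{eq:moments} gives
\[
\operatorname{Var}\tilde q_t\le\int g(s)^2m(t-s)\,ds\le e^{\eta D_0}\|g\|^2m .
\]
Therefore $\E(\tilde q_t-m)^2\le(2\beta r+o(1))\ell^3m$.

Next, $m-m^\tau(t)\le CN_j\max_{[0,D_0]}f$, and this maximum is exponentially small in $\ell$. Together with \eqref{eq:reg}, this gives $\bar m/m\to1$. Hence $m$ lies in the clipping interval for large $\ell$, and
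\[
|q_t-m|\le\min\{|\tilde q_t-m|,\ 2\epsilon m\}.
\]
If $\Lambda_t\ge(1-2\epsilon)m$, the denominator in \eqref{eq:d} is at least $2(1-2\epsilon)m$. Otherwise $|\Lambda_t-q_t|\le2|\Lambda_t-m|$, and the denominator is at least $m/2$. In both cases
\[
d(\Lambda_t,q_t)\le\frac{(\Lambda_t-q_t)^2}{2(1-2\epsilon)m}+\frac{8(\Lambda_t-m)^2}{m}.
\]
By \eqref{eq:moments} and Minkowski's inequality, $\E\,d(\Lambda_t,q_t)\le(\beta r+o(1))\ell^3/(1-2\epsilon)$.

\emph{Conclusion.} Insert these bounds into Lemma~\ref{lem:fano}, and divide by $16\ell^3T$. This gives
\[
\limsup\frac{R(\log2-h(P_b))}{16\ell^3}\le\frac{\beta\rho(a_0)}{1-2\epsilon}+\mathbf 1\{a=\infty\}\,\frac{C\log a_0}{a_0}.
\]
Let $\beta\to1$, $\epsilon\to0$ and $a_0\to\max(a,1)$. Part 2 follows from the continuity of $\rho$. \hfill$\square$

\begin{remark}[{\em Block codes}]
For $a=\infty$, the intensity $q_t$ depends on the bits only through $W$. The proof then uses neither the causality of the encoder nor the individual deadlines. The bound with the constant $1/(24\pi)$ therefore also holds for block codes of duration $T\ge c\log M$, whose bits are all known at time $0$ and decided at time $T$.
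\end{remark}

\subsection{Proof of Part 3}

Since $a<1$, there is $\delta>0$ such that $\max_{[0,D]}f\le e^{-(1+\delta)\ell}$ for large $\ell$. Fix $k$ and $\uu$, and let $\tau=k/R$. Write $m=m^-+m^+$, where $m^-$ is due to the particles released strictly before $\tau$.

Let $\mathsf Q_k^\uu$ be the law on $[0,\tau+D]$ that agrees with $\mathsf P^\uu$ up to time $\tau$, and continues as an independent Poisson process of rate $m^-+1$. This law does not depend on $u_k$. If the arrivals were drawn from it, $\hat U_k$ would be wrong with probability exactly $1/2$. The formula \eqref{eq:KL} applied after time $\tau$, together with \eqref{eq:moments} and \eqref{eq:d}, gives for the laws on $[0,\tau+D]$
\[
\KL(\mathsf P^\uu\|\mathsf Q_k^\uu)\le\int_\tau^{\tau+D}\frac{\eta\,m(t)+(m^+(t)-1)^2}{m^-(t)+1}\,dt .
\]
For $t$ in slot $j$ we have $m^+(t)\le CN_je^{-(1+\delta)\ell}$. In a light slot this is $o(1)$. In a regular slot, \eqref{eq:reg} gives $(m^+)^2=o(m)$ and $m^+=o(m)$. In both cases the integrand is bounded by a constant. Unless $[\tau,\tau+D]$ meets an exceptional slot, Pinsker's inequality therefore bounds the total variation distance by $C\sqrt D$.

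Each slot meets at most $2R+1$ of these windows, and $R\ge2$. By Lemma~\ref{lem:slots}, the expected fraction of windows that meet an exceptional slot is $O(1/\log\ell)$. Averaging over $k$ and $\uu$ gives $|P_b-\frac12|\le C\sqrt D+O(1/\log\ell)$, which tends to zero. \hfill$\square$

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates \eqref{eq:rho}. The last row is the rate as a fraction of the rate with unlimited delay. Most of the increase takes place between two and four FA times. These are values of the limiting function, and they do not predict the performance at a given finite $M$.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|c|}
\hline
$\kappa$ & $\to0$ & 0.1 & 0.25 & 0.5 & 0.75 & 0.9 & 0.99\\ \hline
$D/\tau_{\rm FA}=2a$ & 2 & 2.16 & 2.37 & 2.76 & 3.33 & 4.01 & 5.56\\ \hline
$24\pi\rho(a)$ & 0 & 0.200 & 0.426 & 0.693 & 0.876 & 0.957 & 0.996\\ \hline
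\end{tabular}
\caption{The limiting rate as a function of the decision delay.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:conc}

We have determined, to first order as $M\to\infty$, the largest reliable streaming rate of the DBMT channel at each decision delay, under Assumptions A1--A4. The relevant time scale remains that of the first arrival, even though the particles of earlier symbols keep arriving. Their shot noise puts the minimum delay at twice the FA time. Beyond that delay, uncoded bursts and a linear decision-feedback detector attain the optimal rate, which is of order $(\log M)^3/c$.

The scheme uses a constellation whose spacing is a small negative power of $M$, and it relies on exact knowledge of the propagation law. The effects of timing errors, of channel uncertainty and of feedback are not treated here, and neither are the lower-order terms of the rate.

\appendices

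\section{Proof of Proposition \ref{prop:rho}}\label{app:rho}

Let $P=\kappa(1-\kappa)F'$ and $Q=E-\kappa K$. The hypergeometric equation and the differentiation formulas for elliptic integrals \cite[Chs.~15 and 19]{dlmf} give
\[
P'=\frac{3F}{16},\qquad Q'=-\frac K2,\qquad K'=-\frac{Q}{2\kappa(1-\kappa)},
\]
with $P(0+)=Q(1-)=0$. Since $F$ increases and $K$ decreases, $0<P\le3\kappa F/16$ and $0<Q\le(1-\kappa)K/2$. Differentiating $\lambda=2PK+FQ/2$ and $\rho=P/(48\lambda^3)$ gives
\[
\lambda'=\frac{FK}8-\frac{PQ}{2\kappa(1-\kappa)}\ge\frac{5FK}{64}>0,\qquad
48\lambda^4\frac{d\rho}{d\kappa}=\frac{3Q}{32}\Big(F^2+\frac{16P^2}{\kappa(1-\kappa)}\Big)>0 .
\]
Thus $a=2\lambda F$ and $\rho$ both increase strictly with $\kappa$.

As $\kappa\to0$ we have $F\to1$, $Q\to1$, $P=O(\kappa)$ and $K=O(\log(1/\kappa))$. Hence $\lambda\to1/2$, $a\to1$ and $\rho\to0$.

As $\kappa\to1$, the logarithmic expansion of $F$ \cite[Sec.~15.8]{dlmf} and the limit $K\to\pi/2$ give
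\[
F=\frac1{\sqrt2\,\pi}\log\frac{64}{1-\kappa}+o(1),\qquad P\to\frac1{\sqrt2\,\pi},\qquad Q\sim\frac\pi4(1-\kappa).
\]
Hence $\lambda\to1/\sqrt2$. Since $\lambda'=O(F)$, the error in this limit is $O((1-\kappa)F)$. It follows that $\pi a=\log\frac{64}{1-\kappa}+o(1)$, that $\rho\to1/(24\pi)$, and that $d\rho/d\kappa\to1/(64\pi)$. Therefore
\[
\frac1{24\pi}-\rho\sim\frac{1-\kappa}{64\pi}\sim\frac{e^{-\pi a}}{\pi}.
\]

\section{Proof of Proposition \ref{prop:arc}}\label{app:arc}

Let $\kappa$ be the parameter that corresponds to $a_0$, and put
\[
w_1=\frac F2,\qquad r_1=\frac{\kappa(1-\kappa)F'}3,\qquad V_1(z)=\lambda+w_1z-\sqrt z .
\]
Then $V(z)=V_1(\lambda^2z)/\lambda$ and $r=r_1/\lambda^3$. It suffices to construct a potential $G_1$ with the stated properties for $(V_1,r_1)$ in place of $(V,r)$. We then take $G(z)=G_1(\lambda^2z)/\lambda$.

\subsection{An Auxiliary Function}

Define $\vartheta\in(0,\pi)$ by $\cos\vartheta=1-2\kappa$. Let $\alpha=e^{i\vartheta/2}$ and $\Pi(v)=v^2-2v\cos\vartheta+1$. Let $S(v)$ be the square root of $\Pi(v)$ that is cut along $\{e^{it}:|t|\le\vartheta\}$ and equals $v-\cos\vartheta+O(1/v)$ at infinity. For $x\ge0$ we have $S(-x)=-\sqrt{\Pi(-x)}$, where $\Pi(-x)=(1+x)^2-4\kappa x$.

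Let $d\sigma(x)=x^{-1/4}dx/(2\sqrt2\,\pi)$ on $(0,\infty)$. Then
\begin{equation}\label{eq:three}
\int\frac{d\sigma}{x+v}=\frac{v^{-1/4}}2,\qquad\int\frac{d\sigma}{\sqrt{\Pi(-x)}}=w_1,\qquad\int\Big(1-\frac{x+\cos\vartheta}{\sqrt{\Pi(-x)}}\Big)d\sigma=4r_1 .
\end{equation}
The first identity is a beta integral. The second follows by expanding in powers of $\kappa$ and evaluating beta integrals. For the third, integration by parts turns the left side into $\frac43\sin^2\vartheta\int x\,\Pi(-x)^{-3/2}d\sigma$. Differentiating the second identity in $\kappa$ shows that this integral is $F'/4$, and $\sin^2\vartheta=4\kappa(1-\kappa)$.

Define
\[
I(v)=\int\frac{d\sigma(x)}{(x+v)\sqrt{\Pi(-x)}},\qquad\psi(z)=S(z^2)\,I(z^2).
\]
The function $I$ is holomorphic off $(-\infty,0]$. It has no zeros there, since it is positive for $v>0$ and has a nonzero imaginary part for nonreal $v$. Hence $\psi^2$ is holomorphic on $\HH$, and its only zeros are simple zeros at $\alpha$ and $\bar\alpha$. The function $\psi$ is holomorphic on $\HH\setminus\mathcal A$, where $\mathcal A$ is the arc of the unit circle from $\bar\alpha$ to $\alpha$, and it changes sign across $\mathcal A$.

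By the first identity in \eqref{eq:three},
\[
\psi(z)+\frac1{2\sqrt z}=\Psi(z^2),\qquad\Psi(v)=\int\frac{S(v)-S(-x)}{v+x}\,\frac{d\sigma(x)}{\sqrt{\Pi(-x)}} .
\]
Cauchy's formula for the bounded function $S(v)-v$ shows that the divided difference is $1+O\big((1+|v|)^{-1}(1+x)^{-1}\big)$ when $v$ stays away from the cut. Thus $\Psi$ is holomorphic everywhere off the cut, including on the negative axis and at infinity. It is real on the negative axis. Dominated convergence and \eqref{eq:three} give
\begin{equation}\label{eq:Psi}
\Psi(v)=w_1+\frac{4r_1}v+O(v^{-2}).
\end{equation}

Let $\varphi_0(z)=\re\int_\alpha^z\psi$ on $\HH\setminus\mathcal A$. By conjugation symmetry, the integral of $\psi$ around $\mathcal A$ is purely imaginary. Hence $\varphi_0$ is single-valued, and it vanishes at both $\alpha$ and $\bar\alpha$. Its limits on the two sides of $\mathcal A$ are opposite. So $|\varphi_0|$ extends continuously to $\HH$, and away from $\alpha$ and $\bar\alpha$ it is locally the modulus of a harmonic function with nonzero gradient. In particular, $|\varphi_0|$ is subharmonic on $\HH$.

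\subsection{Boundary Values}

We first show that $\varphi_0(0)=\lambda$. With $v=z^2$,
\[
S(v)\big(\tfrac12\psi+z\psi'\big)=S\,\big(\tfrac12\Psi+2v\Psi'\big)=\big(\tfrac12\Pi+v\Pi'\big)I+2v\Pi I' .
\]
The middle expression is holomorphic off the cut, and the last is holomorphic off $(-\infty,0]$. The function is therefore entire in $v$. By \eqref{eq:Psi}, it equals $\frac12w_1(v-\cos\vartheta)-6r_1$.

Now $\psi=2(z\psi)'-2(\frac12\psi+z\psi')$, and $z\psi$ vanishes at $0$ and at $\alpha$. Hence
\[
\varphi_0(0)=\re\int_0^\alpha\frac{12r_1+w_1(\cos\vartheta-z^2)}{\sqrt{\Pi(z^2)}}\,dz ,
\]
where the root equals $1$ at the origin. We integrate along $[0,1]$ and then along the inner side of $\mathcal A$.

On $\mathcal A$, with $z=e^{it}$, we have $dz/\sqrt{\Pi(z^2)}=i\,dt/\sqrt{2\cos2t-2\cos\vartheta}$. This part contributes
\[
w_1\int_0^{\vartheta/2}\frac{\sin2t\,dt}{\sqrt{2\cos2t-2\cos\vartheta}}=w_1\sqrt\kappa .
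\]
On $[0,1]$, with $z=\tan(t/2)$, we have $dz/\sqrt{\Pi(z^2)}=dt/(2\Xi)$ and
\[
\frac{\cos\vartheta-\tan^2(t/2)}{2\Xi}=\Xi-\frac\kappa\Xi-\frac{d}{dt}\big[\Xi\tan(t/2)\big].
\]
This part contributes $6r_1K+w_1(E-\kappa K-\sqrt\kappa)$. By \eqref{eq:lambda}, the two parts add up to $\lambda$.

Let $G_0=(\re V_1-\varphi_0)/2$. Locally, it is the real part of a primitive of $(w_1-\Psi(z^2))/2$. The latter function is real on the imaginary axis, so $G_0$ is constant there. The constant is zero, because $\varphi_0(0)=\lambda$. Using \eqref{eq:Psi}, we conclude that
\begin{equation}\label{eq:bv}
\varphi_0(iy)=\lambda-\sqrt{|y|/2},\qquad G_0(z)=\re\frac{2r_1}z+O(|z|^{-3})\quad\text{as }z\to\infty .
\end{equation}

\subsection{The Zero Set}

Let $\mathcal Z$ be the zero set of $|\varphi_0|$ in $\HH$. Away from $\alpha$ and $\bar\alpha$, it is locally an analytic arc. Exactly three arcs meet at each of these two points, since they are simple zeros of $\psi^2$.

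By \eqref{eq:bv}, $\mathcal Z$ approaches the imaginary axis only at $\pm2i\lambda^2$. Exactly one arc ends at each of these points, because the derivative of $\varphi_0$ along the axis is nonzero there. For large $|z|$, the horizontal derivative of $\varphi_0$ is $\re\psi=w_1+o(1)>0$. Thus every horizontal half-line of large height contains exactly one zero, and there are no zeros of bounded height and large real part. So $\mathcal Z$ has exactly two unbounded ends, one upward and one downward.

The set $\mathcal Z$ contains no closed curve. Otherwise the nonnegative subharmonic function $|\varphi_0|$ would vanish inside the curve. With its four ends added, $\mathcal Z$ is therefore a forest with four leaves and two vertices of degree three. It has six vertices and five edges, so it is a tree, and one edge $\gamma$ joins $\alpha$ to $\bar\alpha$.

Conjugation exchanges the other two edges at $\alpha$ with those at $\bar\alpha$. These four edges are disjoint apart from their end points, so none of them meets the real axis. Hence the two edges from $\alpha$ lead to $2i\lambda^2$ and to the upward end. The tree divides $\HH$ into four regions:
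\begin{itemize}
\item a bounded region $\Omega_1$, adjacent to the segment between $\pm2i\lambda^2$;
\item two regions adjacent to the rest of the imaginary axis, whose union we call $\Omega_0$;
\item a region $\Omega_2$, lying to the right of $\gamma$ and of the two unbounded edges.
\end{itemize}

Define $\varphi=|\varphi_0|$ on $\Omega_1\cup\Omega_2$ and $\varphi=-|\varphi_0|$ elsewhere. Each edge separates two different sets $\Omega_i$, so properties (b) and (c) hold. Comparing signs shows that $\varphi=\varphi_0$ near the imaginary axis and near infinity.

The function $\varphi$ changes sign across every edge other than $\gamma$, so it is harmonic off $\gamma$. Near an interior point of $\gamma$ it equals $|\varphi_0|$, and is therefore subharmonic. It is continuous at the two end points, which are thus removable. Consequently $G_1=(\re V_1-\varphi)/2$ is continuous and superharmonic on $\HH$, is harmonic off $\gamma$, and vanishes on the imaginary axis and at infinity.

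By the Riesz decomposition \cite[Sec.~4.5]{ransford}, $G_1$ is the Green potential of a finite positive measure $\mu$ on $\gamma$. This measure is invariant under conjugation, because $G_1$ is. At infinity the Green kernel equals $\re(2\re\zeta/z)+O(|z|^{-2})$, so \eqref{eq:bv} gives $\int\re\zeta\,d\mu=r_1$. In particular $\mu\ne0$, and $G_1>0$ on $\HH$. This proves (a).

\section{Proof of Lemma \ref{lem:desc}}\label{app:desc}

Let $t>0$. On the disc $|z-t|\le\frac12\min(t,1)$ we have $|z|\ge t/2$ and $\re(1/z)\ge2/(3t)$. The analytic continuation of $f$ is therefore at most $C\omega(1+t)e^{-1/(12t)}$ in modulus on this disc. Also, $(2/t)^ie^{-1/(12t)}\le(10i)^i$ for every integer $i\ge0$, with $0^0=1$. Cauchy's estimates give
\[
\frac{|f^{(i)}(t)|}{i!}\le C\,\omega(1+t)\,\min\Big\{\frac2{\min(t,1)},\ 10i\Big\}^i .
\]
Sum this over the particles in $\mathcal S$, and use \eqref{eq:load}. In either case (i) or case (ii),
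\[
\frac{|\mathcal I|^i}{i!}\sup_{\mathcal I}\big|m_{\mathcal S}^{(i)}\big|\le CN_j2^{-i},\qquad0\le i\le p .
\]
Since $N_j\ge e$, we can choose $C_2$ so that $CN_j2^{-p}\le1/2$ whenever $p\ge C_2\log N_j$.

Rescale $\mathcal I$ to $[0,1]$. The Taylor polynomial of $m_{\mathcal S}$ of degree $p-1$ at the left end point has error at most $1/2$, and its coefficients are at most $2^p$ in modulus. Rounding the coefficients to multiples of $1/p$ adds an error of at most $1/2$. There are at most $(2^{p+1}p+1)^p\le e^{Cp^2}$ such rounded polynomials.

\end{document}
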